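# Exact critical values of Student's $t$-test for symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that every weighted sum of independent random signs lies within $\sqrt5$ standard deviations of zero with probability at least $0.95$. No smaller constant has this property. It follows that for independent errors which are only assumed to be symmetric, the smallest valid two-sided 5% critical value of Student's statistic is $\sqrt{5(n-1)/(n-5)}$, for every sample size $n\ge6$. The one-sided 5% and 10% critical values are $\sqrt{4(n-1)/(n-4)}$ and $\sqrt{3(n-1)/(n-3)}$. In particular the .9, .95 and .975 quantiles of Székely's function $\Phi^S$ are exactly $\sqrt3$, $2$ and $\sqrt5$, as his computations suggested.

## 1. Introduction

How large must the critical value of the $t$-test be if normality is replaced by symmetry? The question goes back to Efron [6], and it has produced a long series of upper bounds. Here we answer it exactly at three customary levels.

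Let $X_i=\mu+\xi_i$, $1\le i\le n$, where the errors are independent and symmetric around zero. They need not be identically distributed or have moments. Write $T_n=\sqrt n(\overline X-\mu)/S$ for Student's statistic, and read $T_n>x$ as $\sqrt n(\overline X-\mu)>xS$. For $x\ge0$ this event is the same as

$$\sum\xi_i>a\Big(\sum\xi_i^2\Big)^{1/2},\qquad a^2=\frac{nx^2}{x^2+n-1}.\tag{1.1}$$

Given the $|\xi_i|$, (1.1) is a tail event of a *normalized Rademacher sum*

$$Y=p_1\varepsilon_1+\dots+p_n\varepsilon_n,\qquad\sum p_i^2=1,$$

where the $\varepsilon_i$ are independent fair signs. Székely [13] introduced the function $\Phi^S(a)=1-\sup P(Y\ge a)$, $a>0$, with the supremum over all such sums. On numerical evidence he proposed that its .9, .95 and .975 quantiles are $\sqrt3$, $2$ and $\sqrt5$.

Upper bounds for these tails were given by Eaton [3], Edelman [4] and Pinelis [10], [11], among others. We shall use two sharp ones. Bentkus and Dzindzalieta [2] proved that for all $Y$ and $t$,

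$$P(Y\ge t)\le\Psi(t):=\frac{1-\Phi(t)}{4(1-\Phi(\sqrt2))}=3.17865\ldots\,(1-\Phi(t)).\tag{1.2}$$

Keller and Klein [9] proved Tomaszewski's conjecture,

$$P(Y>1)\le1/4.\tag{1.3}$$

For the three quantiles, (1.2) gives the upper bounds $1.860$, $2.151$ and $2.415$. Finding the largest possible tail at a general threshold is Problem 9.1 of [9].

One cannot restrict attention to equal weights, as Pinelis [12] showed. A preprint of Edelman [5] asserts that one can when atoms are counted with weight one half, and reads off the values $2$ and $\sqrt5$. Its argument treats an arbitrary Rademacher sum as unimodal, and Pinelis's example contradicts the assertion. Indeed, for weights proportional to $(5,4,\dots,4)\in\mathbb R^{11}$ we have $P(Y>2.715)=11/2048$, while at most eleven equal weights give $P(Y\ge2.715)\le8/2048$.

Section 2 states the result and splits its proof according to the effective number of terms of $Y$. Section 3 treats sums with many terms and Section 4 sums with few. The general plan, normal approximation combined with conditioning on the largest terms, follows [2] and [9].

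## 2. Symmetric errors: three exact quantiles

**Theorem 2.1.** *Every normalized Rademacher sum satisfies*

$$P(Y>\sqrt3)\le\frac1{10},\qquad P(Y>2)\le\frac1{20},\qquad P(Y>\sqrt5)\le\frac1{40}.$$

*Proof.* If $\varepsilon$ is one more independent sign, then $(\sqrt k\,Y+\varepsilon)/\sqrt{k+1}$ exceeds $\sqrt{k+1}$ with probability at least $\frac12P(Y>\sqrt k)$. So the last inequality implies the other two.

Suppose that it fails. Let $\mathcal A$ be the set of sign vectors on which $Y>\sqrt5$, and let $\mathbf q$ be the point of the convex hull of $\mathcal A$ nearest to the origin. Then $\|\mathbf q\|>\sqrt5$, $|q_i|\le1$, and $\langle\mathbf q,\mathbf v\rangle\ge\|\mathbf q\|^2$ for all $\mathbf v\in\mathcal A$. Hence the weights $\mathbf q/\|\mathbf q\|$ also give a counterexample, and they are smaller than $1/\sqrt5$ in absolute value.

These strict inequalities survive a small perturbation and the addition of tiny weights. Thus we may assume

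$$n\ge13,\qquad1/\sqrt5\ge p_1\ge\dots\ge p_n>0.\tag{2.1}$$

Define the effective number of terms by

$$m(\mathbf p)=\sum_i\min(1,49p_i^2).$$

Theorem 3.1 gives a contradiction if $m(\mathbf p)\ge13$, and Theorem 4.1 gives one if $m(\mathbf p)<13$. □

**Corollary 1.** *Let $k\in\{3,4,5\}$, $n>k$ and $0.8\cdot2^{-k}\le\alpha<2^{-k}$. The smallest $x$ such that $P(T_n>x)\le\alpha$ for all independent symmetric errors is $\sqrt{k(n-1)/(n-k)}$. The $1-\alpha$ quantile of $\Phi^S$ is $\sqrt k$.*

*Proof.* The upper bounds follow from (1.1) and Theorem 2.1. If $k$ of the errors are fair signs and the others vanish, then the self-normalized sum equals $\sqrt k$ with probability $2^{-k}>\alpha$. □

Thus, for $n\ge6$, the interval

$$\overline X\pm\frac S{\sqrt n}\sqrt{\frac{5(n-1)}{n-5}}$$

covers the center of symmetry with probability at least 95%, and no smaller multiple of $S/\sqrt n$ guarantees this. A small perturbation of the last example shows that assuming continuous errors does not help.

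TABLE 1
*One-sided critical values of $T_n$*

| $n$ | exact, .10 | exact, .05 | exact, .025 | from (1.2), .025 | normal errors, .025 |
|---:|---:|---:|---:|---:|---:|
| 10 | 1.964 | 2.449 | 3.000 | 3.549 | 2.262 |
| 20 | 1.831 | 2.179 | 2.517 | 2.797 | 2.093 |
| 50 | 1.769 | 2.064 | 2.333 | 2.544 | 2.010 |
| $\infty$ | 1.732 | 2.000 | 2.236 | 2.415 | 1.960 |

**Remark 1.** In [13] the conjecture is also written as $\Phi^S(\sqrt3)=.9$, and so on. It has to be read as a statement on quantiles. We have $\Phi^S(\sqrt k)\le1-2^{-k}$, and Theorem 2.1 shows that $\Phi^S$ jumps at each of the three points.

**Remark 2.** Section 3 uses the values of seventeen explicit one-dimensional integrals, obtained by ordinary numerical quadrature. We give each value together with the bound actually used, which is weaker by about 1% or more. All uniformity in the weights is proved analytically.

From now on $a=\sqrt5$, and $Z$ is standard normal.

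## 3. Sums with many effective terms

**Theorem 3.1.** *If (2.1) holds and $m(\mathbf p)\ge13$, then $P(Y>a)<1/40$.*

Since $1-\Phi(y)\le\frac12e^{-y^2/2}$ for $y\ge0$, the function

$$M(s)=\Phi(\sqrt{32}\,s)+\tfrac12e^{-16s^2}$$

majorizes the indicator of $[0,\infty)$. For $\operatorname{Re}z>0$ we have $\int M(s)e^{-zs}ds=e^{z^2/64}(b+1/z)$, where $b=\sqrt\pi/8$. Put

$$K(z)=\frac1\pi e^{-az+z^2/64}\Big(b+\frac1z\Big),\qquad L(z)=\prod_i\cosh(p_iz),\qquad\kappa=\sum p_i^4\le\frac15 .$$

Laplace inversion gives

$$EM(Y-a)-EM(Z-a)=\operatorname{Im}\int_2^{2+i\infty}K(z)\big(L(z)-e^{z^2/2}\big)dz .$$

The integrand is entire and is real on the real axis. We may therefore integrate from $0$ to $4.5i$ and then along the path $\Gamma$, which runs horizontally to $2+4.5i$ and vertically to $2+i\infty$.

On $\Gamma$ we have $|K(z)e^{z^2/2}|\le.088\,e^{-(\operatorname{Im}z)^2/2}$, so the Gaussian term contributes less than $10^{-5}$ there. Also, with $y=\sqrt{160/33}$,

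$$EM(Z-a)=1-\Phi(y)+\frac{e^{-y^2/2}}{2\sqrt{33}}<.021543 .$$

Consequently

$$P(Y>a)\le.021553+\int_0^{4.5}\big(L(it)-e^{-t^2/2}\big)g(t)\,dt+\int_\Gamma|KL|\,|dz|,\tag{3.1}$$

where $g(t)=\pi^{-1}e^{-t^2/64}\big(b\cos at-t^{-1}\sin at\big)$.

**Lemma 1.** *The first integral in (3.1) is at most $.00024-.009\kappa$.*

*Proof.* On $(0,4.5]$ the function $g$ has the signs $-,+,-$, with zeros $t_1\approx1.553$ and $t_2\approx3.078$. For $t\le3.5$ write $L(it)=e^{-t^2/2-u(t)}$. The series

$$-\log\cos y=\frac{y^2}2+\frac{y^4}{12}+\frac{y^6}{45}+\frac{17y^8}{2520}+\cdots$$

has positive coefficients. For $j\ge2$, Jensen's inequality and (2.1) give $\kappa^{j-1}\le\sum p_i^{2j}\le5^{2-j}\kappa$. The upper estimate yields

$$1-e^{-u}\le u\le\kappa w_1(t),\qquad w_1(t)=-25\log\cos(t/a)-\tfrac52t^2 .$$

Let $t^2\le5.4$ and $y=\kappa t^4/12\le.486$. The lower estimate yields

$$u\ge y+.592y^2+.399y^3\ge y+\frac{y^2}2+\frac{y^3}3+\frac{y^4}{4(1-y)}\ge-\log(1-y).$$

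For $t^2>5.4$ we use that $u(t)/t^4$ increases. This gives $1-e^{-u}\ge1-(1-2.43\kappa)^{t^4/29.16}$, and the right side is concave in $\kappa\in[0,1/5]$. Hence $1-e^{-u}\ge\kappa w_2(t)$, where

$$w_2(t)=\begin{cases}t^4/12,&t^2\le5.4,\\[2pt]5\big(1-.514^{\,t^4/29.16}\big),&t^2>5.4.\end{cases}$$

Finally, let $3.5<t\le4.5$. Then $|\cos p_it|^{1/p_i^2}$ is at most $e^{-t^2/2}$ if $p_it\le\pi/2$, and at most $|\cos(t/a)|^5$ otherwise. So on $[t_2,4.5]$,

$$e^{-t^2/2}-L(it)\le w_3(t):=e^{-t^2/2}+\mathbf 1_{\{t>3.5\}}\max\{e^{-t^2/2},|\cos(t/a)|^5\}.$$

The lemma now follows from

$$\int_0^{t_1}|g|e^{-t^2/2}w_1\,dt\approx.01143<.0116,\qquad\int_{t_1}^{t_2}g\,e^{-t^2/2}w_2\,dt\approx.02082>.0206,$$

$$\int_{t_2}^{4.5}|g|w_3\,dt\approx.00023<.00024.\qquad\square$$

To the last integral in (3.1) we shall apply Hölder's inequality with exponents $1/p_i^2$, in the manner of Haagerup [8] and Ball [1]. This requires the following one-parameter estimate.

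**Lemma 2.** *For all real $\nu\ge5$,*

$$I(\nu):=\int_\Gamma|K(z)|\,\big|\cosh(z/\sqrt\nu)\big|^\nu|dz|\ \le\ B(\nu):=.0032\exp\Big\{\frac{2.2}\nu-.147\big(\min(\nu,49)-13\big)\Big\}.$$

*Proof.* Write $I=I_h+I_v$ for the horizontal and vertical parts. For $z=s+it$ and $\theta=t/\sqrt\nu$,

$$\big|\cosh(z/\sqrt\nu)\big|^\nu=\big(\sinh^2(s/\sqrt\nu)+\cos^2\theta\big)^{\nu/2}\le e^{s^2/2}\Big(1-\frac{\sin^2\theta}{\cosh^2(s/\sqrt\nu)}\Big)^{\nu/2}.\tag{3.2}$$

(i) *For $5\le\nu\le30$ we have $I_h\le.14B$.* Put $K_0(s)=|K(s+4.5i)|$. If $\nu\le15$, the last bracket in (3.2) is at most $d(s)=1-.817/\cosh^2(s/a)\le.6$. We have

$$\int_0^2K_0(s)e^{s^2/2}d(s)^{5/2}ds\approx.00212<.0022,$$

and so $I_h\le.0022\,(.6)^{(\nu-5)/2}$.

On $15\le\nu\le30$ the ratio $\sin^2\theta/\cosh^2(2/\sqrt\nu)$ decreases and exceeds $.47$. Since $\int_0^2K_0e^{s^2/2}ds\approx.0428<.044$, we get $I_h\le.044\,(.53)^{\nu/2}$ there.

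Both bounds are below $.14B$ at the left endpoint of their range. Both decay faster than $B$, because $-(\log B)'\le.235$.

(ii) *For $5\le\nu\le30$ we have $I_v\le.86B$.* Extend the vertical integral down to $t=4$:

$$V(\nu)=\frac{e^{-2a}}\pi\int_4^\infty e^{(4-t^2)/64}\sqrt{b^2+\frac{1+4b}{4+t^2}}\;\Big(\sinh^2\frac2{\sqrt\nu}+\cos^2\frac t{\sqrt\nu}\Big)^{\nu/2}dt .$$

Its values on a grid are as follows.

| $\nu$ | 5 | 6 | 7 | 8 | 10 | 12 | 14 | 16 | 20 | 25 | 30 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $10^4V\approx$ | 131 | 106 | 85.2 | 68.9 | 46.5 | 32.6 | 23.4 | 16.9 | 9.02 | 4.17 | 1.95 |
| $V/B<$ | .84 | .84 | .84 | .81 | .77 | .77 | .77 | .75 | .75 | .75 | .75 |

(For checking the table, note that the logarithm of the integrand has second derivative at least $-4/3$ in $t$. Thus $1.011$ times the trapezoidal sum with step $1/4$ is an upper bound for $V$.)

Let $\nu_0<\nu_1$ be neighbors in the grid, and let $\nu\in[\nu_0,\nu_1]$. Denote by $U(\nu)$ the same integral taken over $\theta=t/\sqrt\nu\ge4.5/\sqrt{\nu_1}$. Then $I_v\le U$. At both endpoints $U\le V$, since $4.5\sqrt{\nu_0/\nu_1}\ge4$.

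Put $D(\nu)=\sqrt\nu\,\sinh^\nu(2/\sqrt\nu)$. In the variable $\theta$, the integrand of $U/D$ is a constant times

$$e^{-\nu\theta^2/64}\sqrt{b^2+\frac{1+4b}{4+\nu\theta^2}}\;\Big(1+\frac{\cos^2\theta}{\sinh^2(2/\sqrt\nu)}\Big)^{\nu/2}.$$

Each factor is log-convex in $\nu$. For the third, the product formula for $\sinh$ shows that $\sinh^2(2\sqrt y)$ is log-concave in $y$. Hence $\phi(y)=\log(1+\cos^2\theta/\sinh^2(2\sqrt y))$ is convex, and so is $\nu\phi(1/\nu)$. It follows that $U/D$ is log-convex.

The same product formula gives

$$\Big(\log\frac DB\Big)''\ge-\frac1{2\nu}-\frac1{2\nu^2}-\frac{8/45+4.4}{\nu^3}\ge-\frac{.8}{\nu_0}.$$

Thus on $[\nu_0,\nu_1]$ the ratio $U/B$ is at most its larger endpoint value times $\exp\{(\nu_1-\nu_0)^2/(10\nu_0)\}$. By the table this is always less than $.86$.

(iii) *The range $\nu\ge30$.* On the horizontal segment use

$$\cos^2\theta+\sinh^2(s/\sqrt\nu)\le\exp\{-\theta^2+e^{\theta^2}\sinh^2(s/\sqrt\nu)\}.$$

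It gives $I_h\le e^{-10.125}\int_0^2K_0e^{1.03s^2}ds$. The integral is about $.0714<.073$, so $I_h<3\cdot10^{-6}$.

On the vertical line, $\cosh^{-2}(2/\sqrt\nu)\ge.8776$. We claim that

$$\psi(\theta):=-\log(1-.8776\sin^2\theta)\ge.85\,\theta^2,\qquad0\le\theta\le\pi/2 .$$

Indeed, $\psi''=4(1+Ay)/(A+y)^2$ with $y=\cos2\theta$ and $A=2/.8776-1$. The inequality $\psi''\ge1.7$ therefore holds exactly on an interval of values of $y$, and this interval contains $1$. So $\psi-.85\theta^2$ is first convex and then concave. It vanishes with its derivative at $0$ and is positive at $\pi/2$, which proves the claim.

By (3.2) we obtain

$$I_v\le.0286\sum_{j\ge0}\int_{4.5}^\infty\Big|b+\frac1{2+it}\Big|\exp\Big\{-\frac{t^2}{64}-.425\,(t-j\pi\sqrt\nu)^2\Big\}dt .$$

The modulus is at most $.357$, and at most $.25$ for $t\ge12$. The term $j=0$ contributes less than $4\cdot10^{-7}$. For $j\ge1$, the range $t<12$ carries less than $10^{-4}$ of the complete Gaussian integral. Evaluating the complete integrals, we find

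$$I(\nu)\le.0192\,e^{-.1487\nu}+3.4\cdot10^{-6}.\tag{3.3}$$

On $[30,49]$ we have $B\ge.0226\,e^{-.147\nu}$. The ratio of the right side of (3.3) to this lower bound is convex, and is below $1$ at both endpoints. On $[49,50]$, (3.3) gives $I<1.66\cdot10^{-5}<B$. For $\nu\ge50$ it gives $I<1.5\cdot10^{-5}<B$. □

*Proof of Theorem 3.1.* Observe that $\sum p_i^2\min(p_i^{-2},49)=m(\mathbf p)\ge13$. Hölder's inequality and Lemma 2 give

$$\int_\Gamma|KL|\,|dz|\le\prod_iI(p_i^{-2})^{p_i^2}\le.0032\,e^{2.2\kappa}\le.0032+.009\kappa .$$

The last step is convexity on $0\le\kappa\le1/5$. By (3.1) and Lemma 1, $P(Y>a)\le.024993$. □

## 4. Sums with few effective terms

**Theorem 4.1.** *If (2.1) holds and $m(\mathbf p)<13$, then $P(Y>a)\le1/40$.*

Put $A_k=p_1+\dots+p_k$, so that $A_5\le a$. For $h\in\{4,6,7\}$ define

$$\sigma^2=\sum_{i>h}p_i^2,\qquad R=\frac1\sigma\sum_{i>h}p_i\varepsilon_i,\qquad t_F=\frac1\sigma\Big(a-A_h+2\sum_{i\in F}p_i\Big),\quad F\subset\{1,\dots,h\}.$$

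Conditioning on the first $h$ signs gives

$$P(Y>a)=2^{-h}\sum_FP(R>t_F).\tag{4.1}$$

Let $t_{r,1}\le t_{r,2}\le\cdots$ be the thresholds $t_F$ with $|F|=r\ge1$, and put

$$s_r=\frac{a-(1-2r/h)A_h}{\sqrt{1-A_h^2/h}}>0 .$$

The derivative of $s_r$ with respect to $A_h$ has the sign of $aA_h-h+2r$. All lower bounds for $s_r$ below come from this fact.

**Lemma 3.** *Let*

$$\omega=\min\Big\{r-1+\frac1j-\frac{r^2}h,\ \ \frac{r(h-r)}{h(h-1)}\Big(\frac1j\binom hr-1\Big)\Big\}.$$

*If $s_r^2\ge4\omega$, then the mean of $t_{r,1},\dots,t_{r,j}$ is at least $\sqrt{s_r^2-4\omega}$. In particular $t_{r,j}$ is at least this large.*

*Proof.* Put $e_i=2(p_i-A_h/h)/\sigma$ for $i\le h$, and $e(F)=\sum_{i\in F}e_i$. Then $\sum e_i=0$, and for $|F|=r$,

$$t_F=s_r\sqrt{1+\|e\|^2/4}+e(F).$$

We claim that the mean of $e(F)$ over any $j$ distinct $r$-sets is at least $-\sqrt\omega\,\|e\|$.

First, the mean $\mathbf q$ of their indicator vectors satisfies $\|\mathbf q\|^2\le r-1+1/j$, since two of the sets share at most $r-1$ points. Subtracting the constant vector $r/h$ lowers the squared norm by $r^2/h$ and does not change $\langle e,\mathbf q\rangle$. This gives the first term of the minimum.

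Second, for a uniformly random $r$-set, $e(F)$ has mean zero and variance $\|e\|^2r(h-r)/(h(h-1))$. The Cauchy–Schwarz bound for its covariance with the indicator of our family gives the second term.

It remains to note that $s_r\sqrt{1+\|e\|^2/4}\ge\sqrt{s_r^2-4\omega}+\sqrt\omega\,\|e\|$. □

We also need a standard consequence of the fact that $\Psi$ is convex and decreasing on $[0,\infty)$. If $(t_j)$ and $(v_j)$ are nonnegative nondecreasing sequences, and each partial sum of the first is at least that of the second, then $\sum\Psi(t_j)\le\sum\Psi(v_j)$. We then say that $(t_j)$ *dominates* $(v_j)$.

*Proof of Theorem 4.1.* There are five cases.

**Case 1: $A_4\ge1.59$.** Take $h=4$. By Cauchy–Schwarz, $A_4+\sigma\le a$. So $t_\emptyset\ge1$, and (1.3) applies to the term $F=\emptyset$.

Put $y=1.59-A_3$. Then $.248<y\le p_4$, and

$$t_{1,1}\ge\frac{.646+2y}{\sqrt{1-(1.59-y)^2/3-y^2}}\ge1.95 .$$

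The last step follows from $9.07y^2-1.447y-.181>0$.

Next, $s_1^2\ge5.643$, $s_2^2\ge13.58$ and $s_3^2\ge24.9$. By Lemma 3 and the bound just proved, $(t_{1,j})$ dominates $(1.95,\,2.35,\,2.6,\,2.6)$. Lemma 3 also gives $t_{2,1}\ge3.09$, $t_{2,2}\ge3.4$ and $t_{3,1}\ge4.6$. Hence the sum in (4.1) is at most

$$\tfrac14+\Psi(1.95)+\Psi(2.35)+2\Psi(2.6)+\Psi(3.09)+5\Psi(3.4)+5\Psi(4.6)<.4=2^4/40 .$$

In the remaining cases $A_4<1.59$.

**Case 2: $A_6>a$.** Take $h=6$. Then $\sigma^2<1/6$ and $s_r^2\ge10r^2/3$. Since $A_5\le a$, we have $t_{1,1}\ge-t_\emptyset$. By symmetry, these two thresholds together contribute at most $1$ to the sum in (4.1). Moreover,

$$t_{2,1}\ge t_{1,1}+t_{1,2}=2(a-A_4)/\sigma>3.16 .$$

In particular $t_{1,2}>1.58$. The mean of $t_{1,2},\dots,t_{1,j}$ is at least that of $t_{1,1},\dots,t_{1,j}$, which is at least $\sqrt{4-4/j}$. Thus $(t_{1,2},\dots,t_{1,6})$ dominates $(1.58,\,1.68,\,1.93,\,1.96,\,1.97)$, and these five terms contribute less than $.572$.

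Lemma 3 also gives $t_{2,5}\ge3.34$ and $t_{3,1}\ge4.89$. So the sum in (4.1) is at most

$$1.572+4\Psi(3.16)+11\Psi(3.34)+42\Psi(4.89)<1.6=2^6/40 .$$

In Cases 3 and 4 we have $A_6\le a$ and take $h=7$. We bound all terms of (4.1) at once by a Chebyshev-type inequality; second moment versions of this device appear in [2] and [9].

Let $N(s)=\#\{F:t_F<s\}$. Since $A_6\le a$, we have $t_F\ge|t_\emptyset|$ for $F\ne\emptyset$. So for $s\ge0$,

$$N(s)+N(-s)\le\max\{2,N(s)\},$$

and $N(-s)=0$ if $A_7\le a$. Suppose that $f(v)=f_0+f_1v+f_2v^2$ has nonnegative coefficients and that $N(s)+N(-s)\le f(s^2)$. The variable $R$ is symmetric, $ER^2=1$ and $ER^4\le3$. Therefore

$$P(Y>a)=2^{-7}EN(R)\le2^{-8}(f_0+f_1+3f_2).$$

It is thus enough to find such an $f$ with $f_0+f_1+3f_2\le6.4$.

**Case 3: $A_6\le a<A_7$.** Take $f(v)=2+4.04v+.12v^2$. We must show $N(s)\le f(s^2)$ for $s\ge0$. Here $s_r^2\ge10r^2/7$, and Lemma 3 gives

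$$t_{1,j}^2\ge2-\frac4j,\qquad t_{2,j}^2\ge\max\Big\{4-\frac4j,\ \frac{20}3-\frac{20}j\Big\},$$

$$t_{3,j}^2\ge\max\Big\{10-\frac4j,\ 14-\frac{40}j\Big\},\qquad t_{4,j}^2\ge\max\Big\{16,\ 24-\frac{40}j\Big\},\qquad t_{5,1}^2\ge30 .$$

Also $A_5\le\frac54A_4<1.9875$ and $\sigma^2\le1-A_5^2/5$, so

$$t_{2,1}^2\ge(t_{1,1}+t_{1,2})^2=\frac{4(a-A_5)^2}{\sigma^2}\ge20\,\frac{a-A_5}{a+A_5}>1.17 .$$

In particular $t_{1,2}^2>.29$.

First let $s^2\le1.7$. If $t_{2,1}\ge s$, only the empty set and singletons are counted. The claim then follows from $f(0)=2$, $f(.29)>3$, and $f(2-4/j)>j+1$ for $3\le j\le7$.

If $t_{2,1}<s$, then $t_{1,4}\ge s$. Otherwise $t_{1,1}+\dots+t_{1,4}<3s<4$, contrary to Lemma 3. Since also $t_{2,2}^2\ge2$, we get $N(s)\le5<f(1.17)\le f(s^2)$.

For larger $s$, the displayed bounds give $N(s)\le N_i$ whenever $s^2\le v_i$, where:

| $v_i$ | 2 | 8/3 | 10/3 | 4.4 | 5.3 | 5.6 | 40/7 | 6 | 8 | 10 | 12 | 16 | 20 | $\infty$ |
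|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $N_i$ | 9 | 10 | 13 | 16 | 22 | 26 | 28 | 29 | 30 | 38 | 48 | 64 | 73 | 128 |

With $v_0=1.7$, every column satisfies $N_i\le f(v_{i-1})$. This settles Case 3.

From now on $A_7\le a$, and we use the hypothesis $m(\mathbf p)<13$. Put $c=1/7$. The hypothesis implies that

$$\text{if }p_{k+1}<c,\text{ then }\sum_{i\le k}\max(p_i,c)^2>1-(13-k)c^2.\tag{4.2}$$

We shall also use the inequality

$$p^2\le(1/a+y)p-y/a\qquad(y\le p\le1/a).\tag{4.3}$$

We claim that $p_7\ge c$. By (4.2) it suffices to show that $Q:=\sum_{i\le6}\max(p_i,c)^2\le6/7$. If $p_5<c$, then $Q\le4/5+2/49<6/7$. Otherwise $y=p_5$ lies in $[c,.3975]$, and (4.3) gives

$$Q\le(1/a+y)A_4-4y/a+y^2+\min(y,\,a-A_4-y)^2 .$$

The right side is nondecreasing in $A_4$, so we may put $A_4=1.59$. It is then convex on each side of $y_0=(a-1.59)/2$. Its values at $c$, $y_0$ and $.3975$ are less than $.724$, $.856$ and $.852$. All three are below $6/7$, which proves the claim.

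**Case 4: $A_7\le a$ and $A_6>a-2c$.** Take $f(v)=1+4.55v+.28v^2$. Again we must show $N(s)\le f(s^2)$ for $s\ge0$.

For $i>7$ we have $p_i^2\le p_7^2\min(1,49p_i^2)$. Hence $\sigma^2<6p_7^2$, and $t_{r,1}^2\ge2r^2/3$ for every $r$. Furthermore $a-c<A_7\le a$, so

$$s_1^2\ge10/7,\qquad s_2^2\ge4.7928,\qquad s_3^2\ge10.03,\qquad s_4^2\ge17.17 .$$

Lemma 3 gives

$$t_{1,j}^2\ge2-\frac4j,\qquad t_{2,j}^2\ge5.745-\frac{20}j,\qquad t_{3,j}^2\ge11.17-\frac{40}j,\qquad t_{4,j}^2\ge18.3-\frac{40}j .$$

As before, $N(s)\le N_i$ whenever $s^2\le v_i$, where now:

| $v_i$ | 2/3 | 1 | 6/5 | 4/3 | 10/7 | 8/3 | 3.2 | 3.9 | 4.4 | 4.65 | 4.79 | 6 | 7.1 | 9 | 32/3 | 16 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $N_i$ | 1 | 4 | 5 | 6 | 7 | 8 | 15 | 18 | 22 | 26 | 28 | 29 | 38 | 47 | 64 | 81 | 128 |

With $v_0=0$, every column satisfies $N_i\le f(v_{i-1})$.

**Case 5: $A_7\le a$ and $A_6\le a-2c$.** Put $y=p_7\in[c,a/7]$. By (4.3),

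$$\sum_{i\le9}\max(p_i,c)^2\le(1/a+y)\big(a-\max(y,2c)\big)-6y/a+3y^2 .$$

The right side is convex on $[c,2c]$ and on $[2c,a/7]$. It is less than $.91$ at $c$ and $2c$, and equals $45/49$ at $a/7$. So (4.2) forces $p_{10}\ge c$. The number $\ell$ of weights that are at least $c$ is therefore $10$, $11$ or $12$, and

$$\sum_{i>\ell}p_i^2<(13-\ell)c^2 .$$

We now use the random walk method of extremal set theory; see Frankl [7]. Let $W_i=\varepsilon_1+\dots+\varepsilon_i$. Summation by parts gives

$$\sum_{i\le k}p_i\varepsilon_i=\sum_{i<k}(p_i-p_{i+1})W_i+p_kW_k .$$

If the walk first reaches $7$ at a time $k\le\ell$, this partial sum is at most $A_7\le a$. By symmetry, the conditional probability of $Y>a$ is then at most $1/2$.

If the walk stays below $7$ up to time $\ell$ and $W_\ell=w$, the partial sum up to $\ell$ is at most

$$A_6-(6-w)p_\ell\le a-(8-w)c .$$

For $Y>a$, the normalized remainder must then exceed $(8-w)/\sqrt{13-\ell}$.

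By reflection, the numbers of paths that reach $7$ are $22$, $79$ and $158$ for $\ell=10,11,12$. The number that avoid $7$ and end at $w\le6$ equals the number of all paths ending at $w$ minus the number ending at $14-w$. Thus (1.2) and (1.3) bound $2^\ell P(Y>a)$ by

$$\begin{aligned}
\ell=10:&\quad11+\tfrac{35}4+119\,\Psi(4/\sqrt3)+2^{10}\Psi(6/\sqrt3)<25,\\
\ell=11:&\quad39.5+154\,\Psi(3/\sqrt2)+2^{11}\Psi(5/\sqrt2)<50,\\
\ell=12:&\quad79+154\,\Psi(2)+2^{12}\Psi(4)<91 .
\end{aligned}$$

Each bound is less than $2^\ell/40$. This proves Theorem 4.1 and completes the proof of Theorem 2.1. □
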